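# FINITE PIVOTING RULES THAT SEE ONLY THEIR CANDIDATES ARE NEARLY LEAST-INDEX RULES

Claude

*Autonomous unpublished manuscript*

Suppose a simplex rule chooses the entering and the leaving variable from the names and relative sizes of the respective candidates. We show that if it can never cycle, then it is Bland's least-index rule up to a renumbering and a bounded number of skipped noncandidates. Every such rule therefore stalls for exponentially many pivots on some problem, however its free choices are made.

**1. A converse to Bland's theorem.** Fix $n\geqslant 6$ and consider all problems

$$\text{maximize } x_0\quad\text{subject to}\quad Ax=b,\quad x_j\geqslant 0\ \ \forall j\in E=\{1,\dots,n\},\tag{1.1}$$

where $A$ has columns $A_0,\dots,A_n$ and any number $m+1$ of independent rows. We write $(\bar A,\bar b)$ for a feasible tableau. The variable $x_0$ is always basic, in row 0, and is omitted when we list a basis.

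The *entering candidates* are the indices $j$ with $\bar a_{0j}<0$, and the *weight* of such a candidate is $|\bar a_{0j}|$. Once $k$ is chosen to enter, the *leaving candidates* are the basic variables whose rows $i$ minimize $\bar b_i/\bar a_{ik}$ subject to $\bar a_{ik}>0$. Their weights are the entries $\bar a_{ik}$.

A *rule* has an entering half and a leaving half. Each half declares a nonempty subset of its candidates to be *permitted*. The rule is *finite* if no problem (1.1) admits an infinite sequence of permitted pivots. Bland's Rule I permits only the least candidate in each half, and is finite [4, Theorem 1.1]. We ask how different from Rule I a finite rule can be, given a limit on what it sees.

- A half is *narrow* if the permitted set is a function of the candidate set $S\subseteq E$ and of the ratios of the candidates' weights.
- A half is *local* if it may depend, in addition, on the basis and on the signs in row 0 and in $\bar b$. A local leaving half may also depend on the entering index and on the signs in its column.

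The functions are otherwise arbitrary, but neither kind of half remembers earlier pivots. Both halves of Rule I are narrow. So are Dantzig's entering rule, the largest-pivot leaving rule, and their combinations with fixed scale factors or fixed priorities.

For $k\in S\subseteq E$, define the *gap* of $k$ in $S$ to be the number of indices $w\notin S$ with $\min S<w<k$.

THEOREM 1.1. *If a rule is finite and both halves are narrow, then the variables can be renumbered so that, in both halves and for all weights, every permitted candidate has gap at most* 186 *in its candidate set.*

In §2 we allow one half to be merely local, and in §3 we derive lower bounds. In §4 we show that only noncandidates can be counted in the gap, and we discuss earlier work.

Both converses rest on one family of cycling problems. Suppose that one half, called the *first*, is narrow, and that the other, the *second*, is local. The first half may be the entering half or the leaving half. Let $F(S)$ consist of the members of $S$ that the first half permits for some weights, and write $i\to j$ if $i\in F(\{i,j\})$.

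For distinct $i,j,k$, let the *situation* $(i,j;k)$ be the following, with $b=0$.

- If the second half is the leaving half: the basis is $\{i,j\}$, the entering variable is $k$, all other nonbasic entries of row 0 are positive, and both $i$ and $j$ are leaving candidates.
- If the second half is the entering half: the nonbasic variables are exactly $i,j,k$, and $\bar a_{0i},\bar a_{0j}<0<\bar a_{0k}$.

This determines everything the second half sees, except the ratio of two weights. Write $i\to_k j$ if it permits $i$ in this situation for some ratio. Each of the relations $\to$ and $\to_k$ holds in at least one direction on every pair for which it is defined.

LEMMA 1.2. *Let the first half be narrow and the second local. Suppose that $v_1,\dots,v_6$ are distinct, that $S\cap\{v_1,\dots,v_6\}=\{v_4,v_5\}$, and that*

$$v_1\to_{v_3}v_2,\quad v_2\to v_3,\quad v_3\to_{v_5}v_4,\quad v_4\in F(S),\quad v_5\to_{v_1}v_6,\quad v_6\to v_1.\tag{1.2}$$

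*Then the rule is not finite.*

PROOF. Rename $v_i$ as $i$, and suppose to begin with that the first half is the entering half. For $t>1$ take $b=0$ and

$$(A_0,\dots,A_6)=\begin{pmatrix}1&0&1&0&1&0&1\\0&1&-1&0&-t&-1&1+t\\0&0&t&1&-1-t&-1&1\end{pmatrix}.$$

Multiplying on the left by $(1,0,-1/t)$ and by $(1,1,0)$ gives the objective rows in the following table.

| Basis | Row 0, columns $1,\dots,6$ | Pivot column |
|---|---|---|
| $\{1,2\}$ | $(0,\ 0,\ -1/t,\ 2+1/t,\ 1/t,\ 1-1/t)$ | $tA_3=-A_0+A_1+A_2$ |
| $\{2,3\}$ | $(1,\ 0,\ 0,\ 1-t,\ -1,\ 2+t)$ | $A_4=(1-t)A_0+tA_2-(1+t+t^2)A_3$ |

At $\{1,2\}$ only 3 can enter, and the leaving candidates 1 and 2 have equal weights. At $\{2,3\}$ the entering candidates 4 and 5 have weights in the ratio $(t-1):1$. If 4 enters, only 2 can leave.

There is a linear map that fixes $A_0$ and sends $A_1\mapsto A_3\mapsto A_5\mapsto A_1$. It also sends $A_2\mapsto A_4\mapsto A_6\mapsto A_2$. Hence the table remains valid when the indices $1,\dots,6$ are advanced cyclically by two, and we obtain a cycle of simplex pivots

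$$\{1,2\},\ \{2,3\},\ \{3,4\},\ \{4,5\},\ \{5,6\},\ \{6,1\},\ \{1,2\}.\tag{1.3}$$

We now supply the remaining columns. Choose $\varepsilon$ with $1/t<\varepsilon<1$. For $j>6$ put $A_j=A_5+\varepsilon A_0$ if $j\in S$, and $A_j=A_0$ otherwise. Along (1.3) the entry $\bar a_{05}$ takes the values $1/t,-1,-1/t,0,0,1$. Thus the entering candidate set at $\{2,3\}$ is exactly $S$, and at the other five bases all added columns are positive in row 0. The only unforced choices in (1.3) are therefore the six listed in (1.2).

Each of these choices is permitted for some weights, and we must realize all six sets of weights at once. Let $r_i$ be the required ratio of the weight of $i$ to that of its cyclic successor, in the choice where $i$ is selected. Multiply each column $j\in E$ by a number $c_j>0$. This preserves all signs, and the requirements become

$$r_1=\frac{c_2}{c_1},\quad r_3=\frac{c_4}{c_3},\quad r_5=\frac{c_6}{c_5},\qquad \frac{r_2}{t-1}=\frac{c_2}{c_3},\quad \frac{r_4}{t-1}=\frac{c_4}{c_5},\quad \frac{r_6}{t-1}=\frac{c_6}{c_1}.$$

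These equations have a positive solution when $(t-1)^3=r_2r_4r_6/(r_1r_3r_5)$, and we choose $t$ accordingly. The factors $c_j$ with $j\in S\setminus\{4,5\}$ are still free, and we use them to set the other weights in $S$. Every pivot of (1.3) is now permitted.

If the first half is the leaving half, construct the same scaled matrix $A$. Consider the problem (1.1), with zero right-hand side, whose equations say that $x$ lies in the row space of $A$. It has three nonbasic variables. A pivot of (1.3) with basis $B=\{B_1,B_2\}$ and entering index $k$ yields a tableau of the new problem with nonbasic set $B\cup\{k\}$. In terms of the old entries, its objective equation is

$$|\bar a_{0k}|\,x_0=\bar a_{1k}x_{B_1}+\bar a_{2k}x_{B_2}-x_k .$$

So the new entering candidates are the old leaving candidates, with proportional weights, and $k$ has a positive entry in the new row 0.

Let the old leaving variable enter. The other two nonbasic variables form the next basis $B'$ of (1.3). They stay at zero, so $x$ moves in the direction of the old row 0 at $B'$. Hence the new leaving candidates are the old entering candidates at $B'$, again with proportional weights. The new problem thus has a cycle requiring the same six choices, with the two halves exchanged. ∎

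Now let the rule be finite with both halves narrow. Write $F,\to_F$ for the sets and relation defined above by the entering half, and $G,\to_G$ for those of the leaving half. Either half may serve as the first in Lemma 1.2, and $\to_k$ is then the relation of the other half.

*Observation* 1.3. If $k\in F(S)$ and $j\in S\setminus\{k\}$, then at most four indices $w\notin S$ satisfy $j\to_G w\to_G k$. The same holds with $F$ and $G$ exchanged.

PROOF. We first show that every tournament on five vertices contains two different paths of length two with the same start and the same end.

Suppose that some vertex $a$ beats three vertices, and let $z$ be the fifth. If two of the three beat $z$, we are done. Otherwise $a$ and $z$ beat two common vertices. These four vertices form a transitive tournament, which suffices. A vertex beaten by three others is treated symmetrically.

In the remaining case all outdegrees are two. Let $a$ beat $u$ and $u'$, where $u$ beats $u'$. Then $u'$ beats both remaining vertices and $u$ beats one of them, which again gives the two paths.

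If there were five indices $w$, we could therefore find distinct $a,u,u',z$ among them with $a\to_F u\to_F z$ and $a\to_F u'\to_F z$. We may assume $u\to_G u'$. Then $(v_1,\dots,v_6)=(u,u',z,k,j,a)$ satisfies (1.2), contrary to finiteness. ∎

PROOF OF THEOREM 1.1. Choose a tournament contained in $\to_G$. Let $s(i)$ be the outdegree of $i$ in it, and let $p(i,j)$ count its paths of length two from $i$ to $j$. Comparing the out-neighbors of $i$ and $j$ gives

$$s(i)-s(j)=p(i,j)-p(j,i)\pm1.\tag{1.4}$$

By Observation 1.3, $j\to_F i$ implies $p(i,j)\leqslant4$. So one of $p(i,j)$ and $p(j,i)$ is at most four, and

$$p(i,j)+p(j,i)\leqslant 9+|s(i)-s(j)|.\tag{1.5}$$

Number the variables so that $s$ is nonincreasing. No 45 variables can have outdegrees all within five of one another. Indeed, every triple of them carries a path of length two, so (1.5) would give $\binom{45}{3}\leqslant14\binom{45}{2}$, which is false. Hence $j-i\geqslant44$ implies $s(i)-s(j)\geqslant6$, and then $p(i,j)\geqslant5$ by (1.4). This excludes $j\to_F i$, so

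$$j-i\geqslant44\quad\text{implies}\quad i\to_F j.$$

Let $k\in G(S)$ and $j=\min S<k$. Every $w$ with $j+44\leqslant w\leqslant k-44$ satisfies $j\to_F w\to_F k$. By Observation 1.3 the gap of $k$ in $S$ is at most $2\cdot43+4=90$.

Applied to two-element sets, this shows that $j-i\geqslant92$ implies $i\to_G j$. A second use of Observation 1.3 bounds the gap of any $k\in F(S)$ by $2\cdot91+4=186$. ∎

Bland notes that his leaving rule alone does not prevent cycling. Observation 1.3 makes this quantitative: a narrow entering half that is finite together with his leaving rule has gaps at most four, in the same numbering.

**2. A second converse.** One might hope to keep a better entering rule by giving the leaving half more information. Local information does not suffice, and the same is true with the halves exchanged.

THEOREM 2.1. *Suppose that a finite rule has one narrow half and one local half. Then there is a linearly ordered set $R\subseteq E$ with $|R|\geqslant n/576$ such that, whenever all candidates of the narrow half lie in $R$, that half permits only the least of them, whatever the weights.*

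We use the following fact twice.

*Observation* 2.2. Let $V$ be a finite set. For each $k\in V$, let $T_k$ be a tournament on a subset $V_k$ of $V\setminus\{k\}$. Then some $R\subseteq V$ with $|R|\geqslant|V|/24$ has this property: if $k\in R$ and $i\in R\cap V_k$, then in $T_k$ the vertex $i$ beats at least three vertices outside $R$.

PROOF. Put each element into $R_0$ independently with probability $\rho=1/12$. Call $i\in V_k$ *weak for* $k$ if $i\in R_0$ and $i$ beats at most two vertices of $T_k$ outside $R_0$.

If $i$ has outdegree $d$, this event has probability at most $\rho$ for $d\leqslant2$, and at most $\rho\binom d2\rho^{d-2}$ for $d\geqslant3$. These bounds are nonincreasing in $d$. A tournament has at most $2d+1$ vertices of outdegree at most $d$. So the probability that some vertex is weak for $k$ is at most

$$\rho\Big(5+2\sum_{d\geqslant3}\binom d2\rho^{d-2}\Big)=\rho\big(3+2(1-\rho)^{-3}\big)<\tfrac12 .$$

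The latter event is independent of whether $k\in R_0$. Let $R$ consist of those $k\in R_0$ for which no vertex is weak. It has the required property, and its expected size is at least $|V|/24$. ∎

PROOF OF THEOREM 2.1. Take the narrow half as the first. Discard arcs so that $\to$ and each $\to_k$ are tournaments.

Apply Observation 2.2 with $V=E$ and $V_k=\{i:i\to k\}$, letting $T_k$ be the restriction of $\to_k$. We obtain a set $W$ with $|W|\geqslant n/24$. For any $i,k\in W$ with $i\to k$, there are three indices $w\notin W$ such that

$$i\to_k w\quad\text{and}\quad w\to k .$$

Call these *witnesses* for the arc $(i,k)$.

Suppose $W$ contained a directed triangle $v_1\to v_3\to v_5\to v_1$. Distinct witnesses $v_2,v_4,v_6$ for its three arcs would satisfy (1.2) with $S=\{v_4,v_5\}$. Hence $\to$ is transitive on $W$, and we write $i<k$ for $i\to k$ there.

Apply Observation 2.2 again, with $V=W$ and $V_j=\{k\in W:k>j\}$. This time let $T_j$ be the reverse of $\to_j$ on $V_j$. We obtain $R\subseteq W$ with $|R|\geqslant n/576$.

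Suppose that $S\subseteq R$, that $j$ is its least element, and that $k\in F(S)\setminus\{j\}$. By the choice of $R$, there are three elements $v\in W\setminus R$ with $v>j$ and $v\to_j k$. Let $v_1<v_3$ be two of them. Choose distinct witnesses $v_6$ for $(j,v_1)$ and $v_2$ for $(v_1,v_3)$, and put $v_4=k$ and $v_5=j$. These six indices are distinct, only $v_4$ and $v_5$ lie in $S$, and (1.2) holds. This contradicts finiteness. ∎

**3. The cost of finiteness.** A rule may leave several candidates permitted. In the next theorem these free choices may be made with full knowledge of the problem.

THEOREM 3.1. *Let a finite rule have a narrow entering half.*

(a) *If the leaving half is narrow, there are a problem* (1.1) *and a feasible basis from which every permitted sequence needs $2^{\lfloor n/376\rfloor}-1$ pivots, all degenerate, to reach an optimal tableau.*

(b) *If the leaving half is local, there are a problem* (1.1) *and a feasible basis from which every permitted sequence needs $2^{\lfloor n/1152\rfloor}-1$ pivots, all nondegenerate, to reach an optimal tableau.*

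*In both examples the unrestricted simplex method can finish in at most one pivot.*

PROOF. For (a), use the numbering of Theorem 1.1, and put $R=\{1,189,377,\dots\}\cap E$ and $r=\lfloor n/376\rfloor$. Successive members of $R$ are separated by 187 indices. So both halves permit only the least candidate when all their candidates lie in $R$. For (b), take $R$ from Theorem 2.1 and put $r=\lfloor n/1152\rfloor$. We may assume $r\geqslant1$.

We place a Klee–Minty problem [8] on $R$. Name the first $2r$ variables of $R$, in order, $u_1,v_1,\dots,u_r,v_r$. Maximize $u_1+\dots+u_r$ subject to

$$u_i+v_i+2\sum_{h<i}u_h=b_i,\qquad i=1,\dots,r,$$

where $b_i=0$ in (a) and $b_i=3^i$ in (b). Give every other variable the column $A_0$, so that it is never a candidate. Start from the basis $\{v_1,\dots,v_r\}$.

Consider any basis containing one member of each pair. With $\sigma_0=0$ and $\sigma_i=u_1+\dots+u_i$, we have

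$$\sigma_i=\sigma_{i-1}+u_i=b_i-\sigma_{i-1}-v_i.\tag{3.1}$$

Thus the nonbasic member of pair $i$ is a candidate exactly when an even number of $u_i,\dots,u_r$ are basic. Let $D$ be the set of such $i$. If $D$ is nonempty, the rule must enter the nonbasic member of pair $i=\min D$.

Raising this variable lowers its partner and leaves all earlier pairs fixed. In (a) the partner is therefore the least leaving candidate, and must leave. In (b), induction in (3.1) gives $0\leqslant\sigma_h\leqslant3^h$ at every basis of the stated form. The basic member of pair $h$ then has value $3^h-2\sigma_{h-1}>0$. This holds both before and after the exchange within pair $i$, so the partner is the only leaving candidate and the pivot is nondegenerate.

An exchange within pair $i$ reverses membership in $D$ for exactly the indices $1,\dots,i$. For $i=\min D$ it lowers $\sum_{h\in D}2^{h-1}$ by one. This sum starts at $2^r-1$, and the tableau is optimal only when it is zero. On the other hand, an initial exchange within pair $r$ is a simplex pivot and empties $D$ at once. ∎

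**4. Concluding remarks.** Bland observes in [4, §3] that his rules make no use of the magnitudes of the reduced costs, and he traces this to their origin in oriented matroids. For rules with two narrow halves, Theorem 1.1 shows that this is nearly forced, even over the reals. Magnitudes can decide only among candidates separated from the least one by boundedly many noncandidates.

Some freedom of this kind really exists. Let *Rule* III use the least-index leaving half, and let it permit any entering candidate $k$ for which there are no indices $l<w<k$ with $\bar a_{0l}<0<\bar a_{0w}$.

THEOREM 4.1. *Rule* III *is finite.*

PROOF. Suppose there is a cycle. Let $T$ be the set of variables that enter during it. All of them have value zero throughout. Let $q=\max T$, let $Y$ be row 0 of a tableau at which $q$ enters, and put $D=\{j\in T:y_j<0\}$.

Going backwards from this tableau, find the most recent pivot at which a member $l$ of $D$ left. Let $Z$ be the direction of that pivot, so that $AZ=0$, $z_0>0$ and $z_l<0$. The other members of $D$ were nonbasic both before and after that pivot, so $Z$ vanishes on them.

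Since $Y\cdot Z=0$ and $y_0z_0>0$, some $w\in E$ has $y_wz_w<0$. This variable is nonbasic at one tableau of the cycle and basic at another, so $w\in T$. It is not in $D$, so $w<q$ and $y_w>0>z_w$. Thus $w$ was a leaving candidate when $l$ left, and $l<w$. But then Rule III forbids $q$ to enter at $Y$. ∎

In particular, we obtain a finite rule with narrow halves by permitting $k$ to enter whenever all indices from $\min S$ to $k$ are candidates. It permits every member of $S=\{1,\dots,s\}$. So under no renumbering is the number of *candidates* passed over bounded by a constant. For this rule the set $R$ of Theorem 2.1, taken for the entering half, cannot contain consecutive indices, and hence $|R|\leqslant\lceil n/2\rceil$. We have not tried to optimize the constants 186 and 576.

Some limit on the information available to each half is needed. The lexicographic leaving rule [5] is finite with an unrestricted entering half. The parametric entering rules of Magnanti and Orlin [9] are finite with an unrestricted leaving half.

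Nor do Theorems 1.1 and 2.1 survive when both halves are merely local. Apply Rule I with $x_n$ last, but reverse the order of the other variables whenever $x_n$ is basic. Bland's argument shows that $x_n$ cannot enter during a cycle. The order is therefore constant on any cycle, and the rule is finite. Yet no two of the other variables are always ranked alike. We do not know whether an exponential bound like Theorem 3.1 holds for all finite rules with two local halves.

Several ingredients come from earlier work. Six-pivot cycles go back to Beale [2]. The six-variable core of Lemma 1.2 has the period-two form analyzed by Hall and McKinnon [7], who used it against particular numerical rules. Here it is adapted to arbitrary weights and candidate sets. Avis and Chvátal [1] showed that Rule I is exponential on Klee–Minty problems, and the calculation in §3 is included only for completeness. The proof of Theorem 4.1 combines Bland's orthogonality argument with attention to the most recently moved variable, as in Zhang's last-in-first-out rule [10]. That rule and Bland's Rule II use memory, so our theorems do not cover them.

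The closest general lower bounds known to us are those of Disser, Loho, Maat and Mosis [6]; see also Black [3] for shadow and steepest-edge rules. In [6] a bound $\Omega(2^{\sqrt N})$, in the input size $N$, is proved for deterministic memoryless rules that see only the rankings of the candidates by index, reduced cost and objective improvement. That class and ours are incomparable. We require finiteness and do not admit objective improvements. In return, we allow arbitrary dependence on names and ratios, our bound is exponential in $n$, and it holds when all free choices are made in the rule's favor.
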